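# A Short Proof of the Complexity of Playing Against Opponents With Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider games on finite arenas between a full-information player and a partial-information player who has $k$ memory states. Strategies are deterministic, and the objective is reachability, safety, or parity. Raju, Ehlers and Topcu showed that deciding whether the full-information player wins is PSPACE-complete for $k=1$ and PSPACE-hard for every fixed $k$. They also showed that deciding whether the partial-information player wins is NP-complete when $k$ is fixed or given in unary.

We give a short, self-contained proof of these results. Our PSPACE-hardness reduction spends three states on each pair of quantifiers. In it, the memoryless strategies of one player are the truth assignments, and the strategies of the other are the candidate countermodels. We also give safety games with $4n+4$ states in which the partial-information player needs exactly $n$ bits of memory. Finally, for safety and parity objectives with $k$ given in unary, we show that the problem for the full-information player is EXPSPACE-hard.

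## 1 Introduction

In reactive synthesis, a controller is obtained as a winning strategy in a game against its environment. An unrestricted environment often wins this game by behavior that no real environment would show. One remedy is to limit what the environment can see and remember. The controller then faces a fixed but unknown finite-state machine, and it can exploit what it learns about this machine during the play.

Raju, Ehlers and Topcu [8] determined the basic complexity of this setting. Their central result is that the controller's problem is PSPACE-complete even when the environment has no memory. Their hardness proof lets the players build a truth assignment and then rebuild it once for every clause. The environment cannot change its values, because it is memoryless. The controller could change its own, so the environment receives an exit action to punish it, and one must argue that this threat is effective.

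In this paper we remove the replay, the exit action, and the threat. The controller wins at once whenever the environment fails to guess a hidden bit. The only environments left to beat are therefore those whose strategy happens to contain the controller's choices. Such a strategy holds the entire assignment, and the formula can be evaluated by querying it.

### Results, outline and related work.

Let $\mathrm{WIN}_P$ and $\mathrm{WIN}_F$ be the problems of deciding whether the partial-information player $P$, respectively the full-information player $F$, has a winning strategy when $P$ has $k$ memory states. We reprove the following theorem of [8], summarized in Table 1.

**Theorem 1.** *The following hold for each of reachability, safety, and parity objectives.*

1. *$\mathrm{WIN}_P$ is NP-complete for every fixed $k\ge1$, and also when $k$ is given in unary.*
2. *$\mathrm{WIN}_F$ is PSPACE-complete for $k=1$.*
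3. *$\mathrm{WIN}_F$ is PSPACE-hard for every fixed $k\ge 1$, and hence when $k$ is part of the input.*

**Table 1.** The bounds of Theorem 1.

| Player $P$ | $\mathrm{WIN}_P$ | $\mathrm{WIN}_F$ |
|---|---|---|
| Memoryless | NP-complete | PSPACE-complete |
| Limited memory ($k$ fixed or unary) | NP-complete | PSPACE-hard |

Section 3 treats $k=1$. One arena evaluates a CNF formula on the strategy of $P$, which gives NP-hardness. Putting $3n$ states in front of it, for $n$ pairs of quantifiers, gives PSPACE-hardness. Membership in PSPACE is a recursion on the part of $P$'s strategy that $F$ has seen. Section 4 extends both reductions to every $k$ by the pigeonhole principle. The proof uses no outside results beyond the completeness of SAT and QBF.

Two further results are not needed for Theorem 1. Section 5 replaces the prime-number game of [8], in which $P$ needs $\Omega(\sqrt n)$ bits of memory on $O(n)$ states, by a simpler game in which it needs $n$ bits. Also, the introduction of [8] mentions a PSPACE upper bound for unary $k$. That paper does not prove this bound, and its conclusion leaves PSPACE-completeness open. Theorem 10 shows that the bound is false for safety and parity objectives.

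**Related work.** Partial-information games with unrestricted memory are studied in [2, 3, 10]. Kupferman, Lustig, Vardi and Yannakakis [5] introduced synthesis against environments of bounded size. Raju, Ehlers and Topcu [9] proved PSPACE-hardness in that model, again by replaying the assignment under the threat of an exit action. Kupferman and Shenwald [6] study graph games in which one or both players are restricted to memoryless strategies. Asta and Avni [1] consider an opponent drawn from an explicit list of memoryless strategies, and obtain NP-completeness.

Several of our ingredients are known. Treating a memoryless strategy as a truth assignment, with one observation per variable, goes back to Littman [7]. Our upper bound uses the observation from [8] that $F$ can learn something new only $|V^{public}|$ times, and it has the same recursive form as the warm-up algorithm of [1]. Exhausting the memory of $P$ by demanding $k$ distinct actions is also an idea of [8]. The main simplification offered here is the reduction of Lemma 6.

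## 2 Definitions

### Arenas.

An *arena* is a tuple $A=\langle V,\Sigma_P,\Sigma_F,\Delta,v_0\rangle$. It has a finite state set $V=V^{public}\times V^{private}$, finite nonempty action sets $\Sigma_P$ and $\Sigma_F$, an explicitly given transition function $\Delta:V\times\Sigma_P\times\Sigma_F\to V$, and an initial state $v_0$. We write $o(v)$ for the public component of $v$ and say that $v$ *shows* $o(v)$.

In constructions we list states $q$ together with what they show. The map $q\mapsto(o(q),q)$ puts such a list in product form. The remaining pairs are unreachable.

### Strategies and plays.

In a round at state $v$, player $P$ chooses an action $a$, then $F$ chooses an action $b$, and the play moves to $\Delta(v,a,b)$. A *play* is an infinite sequence of rounds.

Let $M=\{1,\dots,k\}$. A strategy of $P$ is a map $S:V^{public}\times M\to\Sigma_P\times M$, which gives its action and its next memory state. The memory starts at $1$. For $k=1$ the strategy is *memoryless*, and we regard it as a map $V^{public}\to\Sigma_P$.

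A strategy of $F$ chooses $b$ as a function of the play so far, including $a$. The formal definition in [8] can also be read as letting $F$ recall past states but not past actions. Appendix A.1 shows that our results hold under that reading too.

### Objectives.

Objectives are stated for $P$. The objective $Reach(T)$ asks for a visit to $T\subseteq V$, and $Safe(T)$ asks that the play never leave $T$. For $p:V\to\mathbb N$, the objective $Parity(p)$ asks that the least priority seen infinitely often be even.

For upper bounds it suffices to treat parity. For $Reach(T)$, make the states in $T$ absorbing with priority $0$, and give the others priority $1$. For $Safe(T)$, make the states outside $T$ absorbing with priority $1$, and give the others priority $0$. This changes no play before its winner is decided.

In the reductions for Theorem 1, every play ends in one of two sinks $W_P$ and $W_F$, which show an arbitrary public state. The objectives $Reach(\{W_P\})$, $Safe(V\setminus\{W_F\})$, and parity with priority $1$ at $W_F$ and $0$ elsewhere then agree. Each reduction thus covers all three objectives.

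### Games.

A *game* is an arena with an objective. Player $P$ wins the plays that satisfy the objective, and $F$ wins the others. A strategy is *winning* if it wins against every strategy of the opponent.

In a graph with priorities, call an infinite path *odd* if the least priority it sees infinitely often is odd. There is an odd path from $v$ exactly when $v$ reaches a vertex of odd priority that lies on a cycle with no smaller priority. This can be tested in polynomial time.

## 3 Memoryless partial-information player

### $\mathrm{WIN}_P$ is NP-complete.

We prove membership for all $k$ at once.

**Lemma 2.** *$\mathrm{WIN}_P$ is in NP when $k$ is fixed or given in unary.*

*Proof.* Guess a strategy $S$. Form the graph on $V\times M$ with edges $(v,m)\to(\Delta(v,a,b),m')$, where $S(o(v),m)=(a,m')$ and $b\in\Sigma_F$. Give $(v,m)$ the priority of $v$. The infinite paths from $(v_0,1)$ describe exactly the plays that $F$ can produce against $S$. Accept if none of them is odd. ∎

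Let $\phi$ be a CNF formula with at least one clause and no empty clause. The arena $A_\phi$ evaluates $\phi$ from left to right. Its public states are the variables, both players have the actions $\{0,1\}$, and the action of $F$ is ignored. Besides the two sinks, there is one state for each occurrence of a literal, and this state shows the variable of the literal. The play starts at the first literal. At each literal, the action of $P$ is read as the value of its variable.

- If the literal is true, the play moves to the first literal of the next clause, or to $W_P$ if there is no next clause.
- If the literal is false, the play moves to the next literal of the same clause, or to $W_F$ if there is no next literal.

A memoryless strategy of $P$ is the same thing as a truth assignment $\alpha$. By construction,

$$\text{if $P$ answers according to $\alpha$, the play in $A_\phi$ ends in $W_P$ exactly when $\alpha$ satisfies $\phi$.}\tag{1}$$

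Thus $P$ has a winning strategy if and only if $\phi$ is satisfiable.

**Corollary 3.** *$\mathrm{WIN}_P$ is NP-complete for $k=1$.*

### $\mathrm{WIN}_F$ is PSPACE-complete.

We begin with membership. Fix a parity game. Let $\tau$ be a partial map from $V^{public}$ to $\Sigma_P$, recording the actions that $F$ has observed. A state $v$ is *known* if $\tau(o(v))$ is defined. Let $H_\tau$ be the graph on $V$ with the edges $v\to\Delta(v,\tau(o(v)),b)$, for known $v$ and $b\in\Sigma_F$. Call $(v,\tau)$ *won* if $F$ has a strategy from $v$ that defeats every memoryless strategy extending $\tau$.

**Lemma 4.** *The pair $(v,\tau)$ is won if and only if $H_\tau$ contains*

- *(a) an odd path from $v$, or*
- *(b) a path, possibly of length zero, from $v$ to an unknown state $u$ such that $(u,\tau[o(u)\mapsto a])$ is won for every $a\in\Sigma_P$.*

*Proof.* ($\Leftarrow$) Player $F$ steers the play along the path. In case (a) it wins. In case (b) it sees the action $a$ played at $u$ and, starting with its reply to $a$, follows a strategy that wins $(u,\tau[o(u)\mapsto a])$. The finite prefix does not affect a parity objective.

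($\Rightarrow$) Fix a strategy that wins $(v,\tau)$. Until an unknown state is reached, the play is the same against all extensions of $\tau$, and it follows $H_\tau$. If no unknown state is ever reached, (a) holds. Otherwise let $u$ be the first one. The rest of the strategy defeats every extension of $\tau$ from $u$, so (b) holds. ∎

**Corollary 5.** *$\mathrm{WIN}_F$ is in PSPACE for $k=1$.*

*Proof.* Evaluate Lemma 4 recursively from $(v_0,\emptyset)$, trying the pairs $(u,a)$ one at a time. Each level uses polynomial space and enlarges the domain of $\tau$, so the depth is at most $|V^{public}|$. ∎

For hardness, consider a formula

$$\psi=\exists x_1\forall y_1\cdots\exists x_n\forall y_n.\ \phi$$

with $\phi$ in CNF. Deciding whether such a formula is true is PSPACE-complete [12, 11], and so is deciding whether it is false. Let $f=(f_1,\dots,f_n)$ be a family of functions $f_i:\{0,1\}^i\to\{0,1\}$. An assignment $\alpha$ *obeys* $f$ if

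$$\alpha(y_i)=f_i(\alpha(x_1),\dots,\alpha(x_i))\quad\text{for all } i.$$

Call $f$ a *countermodel* if every assignment that obeys it falsifies $\phi$. By the meaning of the quantifiers, $\psi$ is false exactly when it has a countermodel.

The arena $A_\psi$ extends $A_\phi$ by three states for each $i$: a state $s_i$ showing $x_i$, and states $t_i^0,t_i^1$ both showing $y_i$. The play starts at $s_1$, and $s_{n+1}$ denotes the initial state of $A_\phi$. For $a,b\in\{0,1\}$ the new transitions are

$$s_i\xrightarrow{(a,\,b)}t_i^b,\qquad\quad t_i^b\xrightarrow{(b,\,*)}s_{i+1},\qquad\quad t_i^b\xrightarrow{(1-b,\,*)}W_F .$$

In words, $P$ announces $x_i$, then $F$ secretly chooses $y_i$, and $P$ loses unless it guesses this choice.

**Lemma 6.** *Player $F$ has a winning strategy in $A_\psi$ against a memoryless $P$ if and only if $\psi$ is false.*

*Proof.* The actions of $F$ matter only at the states $s_i$. Fix a strategy of $F$. When $F$ moves at $s_i$, the history is determined by the bits $a_1,\dots,a_i$ that $P$ played at $s_1,\dots,s_i$, because at each earlier $t_j^b$ it must have played $b$. The strategy therefore amounts to a family $f$, where $f_i(a_1,\dots,a_i)$ is its move at $s_i$. Every family arises in this way.

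Now play $f$ against an assignment $\alpha$. If $\alpha$ does not obey $f$, then $P$ guesses wrongly at some $t_i^b$ and loses. If $\alpha$ obeys $f$, the play enters $A_\phi$, and by (1) player $F$ wins exactly when $\alpha$ falsifies $\phi$. Hence $f$ is winning exactly when it is a countermodel. ∎

**Corollary 7.** *$\mathrm{WIN}_F$ is PSPACE-complete for $k=1$.*

## 4 Limited-memory partial-information player

For general $k$, we make $P$ display its answer in every memory state. Its actions are now pairs in $\{0,1\}\times M$, consisting of a *bit* and a *tag*. Tags are ignored inside $A_\phi$.

A *block* for a variable $z$ consists of $k$ rounds, all showing $z$. Player $P$ *passes* the block *with bit $a$* if it plays $(a,1),(a,2),\dots,(a,k)$ in this order. If it does not pass with either bit, the play moves to $W_F$. The private state stores the round number and the bit, so a block has $O(k)$ states.

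**Lemma 8.** *A strategy that passes a block for $z$ with bit $a$ plays the bit $a$ at $z$ in every memory state.*

*Proof.* It plays $k$ different actions while seeing the same public state. So it is in $k$ different memory states, and there are no others. ∎

Conversely, for an assignment $\alpha$, let $S_\alpha$ be the strategy that plays $(\alpha(z),m)$ at $z$ in memory state $m$ and then advances $m$ cyclically. Starting from memory state $1$, it passes any sequence of blocks, with the bits given by $\alpha$.

We now define two arenas, both computable in time polynomial in $k$ and the formula.

- The arena $A_\phi^k$ runs one block for each variable and then enters $A_\phi$.
- The arena $A_\psi^k$ is $A_\psi$ with each $s_i$ and each $t_i^b$ replaced by a block for the variable that it shows. After a passed block, the play continues as in $A_\psi$, using the bit of the block as the action of $P$ and the last action in the block as the action of $F$.

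**Lemma 9.** *Let $P$ have $k$ memory states. Then $P$ has a winning strategy in $A_\phi^k$ if and only if $\phi$ is satisfiable, and $F$ has a winning strategy in $A_\psi^k$ if and only if $\psi$ is false.*

*Proof.* In either arena, a play that enters $A_\phi$ has passed one block for each variable. By Lemma 8, $P$ then answers according to the assignment formed by the bits of these blocks, so (1) applies.

In $A_\phi^k$, a winning strategy of $P$ therefore yields a satisfying assignment. Conversely, $S_\alpha$ wins if $\alpha$ satisfies $\phi$.

In $A_\psi^k$, suppose that $F$ follows a countermodel. Either $P$ loses before $A_\phi$, or the bits of the blocks obey the countermodel and $P$ loses inside $A_\phi$. Conversely, fix a winning strategy of $F$. The actions of $P$ in a passed block are determined by its bit, so the strategy defines a family $f$ as in Lemma 6. If $\alpha$ obeys $f$, the play against $S_\alpha$ enters $A_\phi$. Since $F$ wins this play, $\alpha$ falsifies $\phi$. Thus $f$ is a countermodel. ∎

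Lemma 2, Corollary 5 and Lemma 9 together prove Theorem 1.

When $k$ is part of the input, the lower bound can be raised.

**Theorem 10.** *For safety and parity objectives, $\mathrm{WIN}_F$ with $k$ given in unary is EXPSPACE-hard. In particular, it is not in PSPACE.*

*Proof.* See Appendix A.2. ∎

## 5 Lower bound on memory for the partial-information player

We adapt the standard example of a language whose automata must remember the last $n$ letters.

### The delay game.

Let $n\ge 1$, let $V^{public}=\Sigma_P=\{0,1\}$, and let

$$V^{private}=\{\mathit{idle},\mathit{lost}\}\cup(\{0,1\}\times\{1,\dots,n\}).$$

The play starts in $(0,\mathit{idle})$. In every round, $F$ chooses the next public bit and decides whether to *mark* the round. The private state changes as follows.

- From $\mathit{idle}$, it becomes $(u,1)$ if the round is marked, where $u$ is the current public bit. Otherwise it stays $\mathit{idle}$.
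- From $(u,j)$ with $j<n$, it becomes $(u,j+1)$.
- From $(u,n)$, it becomes $\mathit{idle}$ if $P$ plays $u$. Otherwise it becomes $\mathit{lost}$ and stays so.

The safety objective of $P$ is to avoid $\mathit{lost}$. The arena has $4n+4$ states.

### Analysis of the delay game.

**Theorem 11.** *Player $P$ has a winning strategy in the delay game if and only if $k\ge2^n$.*

*Proof.* Let $u_r$ be the public bit in round $r\geq 0$. Player $F$ can mark any single round without $P$ noticing. So a strategy of $P$ is winning exactly when it plays $u_r$ in round $r+n$, for every $r$ and every choice of the public bits. Storing the last $n$ public bits achieves this.

Conversely, suppose that $F$ shows $u_1,\dots,u_n$ and then only zeros. A winning strategy must play $u_1,\dots,u_n$ in rounds $n+1,\dots,2n$. These actions depend only on its memory state at the start of round $n+1$, so this state takes $2^n$ different values. ∎

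## 6 Conclusion

The lower bounds of Theorem 1 rest on one idea: the strategy of the weaker player can serve as the storage for a truth assignment. A hidden demand lets the stronger player choose a value in this storage, and a block makes the stored value independent of the memory state. For fixed $k\ge2$, our results leave open whether $\mathrm{WIN}_F$ is in PSPACE.

## A Proofs

### A.1 When $F$ does not recall past actions

Suppose that $F$ sees only the sequence of states and the current action of $P$. Whether a strategy of $P$ is winning is unaffected, because $F$ can still follow any fixed path by counting rounds. For the lower bounds on $\mathrm{WIN}_F$, add the last action of $P$ to the private state. This lets $F$ reconstruct the whole play and changes nothing for $P$.

It remains to adapt Lemma 4. A strategy of $F$ now assigns a *reply* $g:\Sigma_P\to\Sigma_F$ to each sequence of states. Replace $\tau$ by a family $B$ of nonempty sets $B_z\subseteq\Sigma_P$, one for each public state $z$. A memoryless strategy $\alpha$ *fits* $B$ if $\alpha(z)\in B_z$ for all $z$. Call $(v,B)$ won if $F$ has a strategy from $v$ that defeats all strategies fitting $B$. Put

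$$X(u,g)=\{\Delta(u,a,g(a)) : a\in B_{o(u)}\}.$$

For $w\in X(u,g)$, obtain $B[u,g,w]$ from $B$ by keeping in $B_{o(u)}$ only the actions $a$ with $\Delta(u,a,g(a))=w$. Let $H_B$ have an edge $u\to w$ whenever $X(u,g)=\{w\}$ for some $g$.

Then $(v,B)$ is won if and only if $H_B$ contains

- (a) an odd path from $v$, or
- (b) a path from $v$ to a state $u$ that has a reply $g$ with $|X(u,g)|\ge2$ such that $(w,B[u,g,w])$ is won for every $w\in X(u,g)$.

Indeed, $F$ can follow any path of $H_B$. After a reply $g$ at $u$, the strategies fitting $B$ that lead to $w$ are exactly those fitting $B[u,g,w]$. This shows that (a) and (b) each suffice. Conversely, under a winning strategy, all strategies fitting $B$ produce the same path in $H_B$ until the first reply with $|X(u,g)|\geq2$. If there is no such reply, (a) holds, and otherwise (b) holds.

Start the recursion at $v_0$ with every $B_z=\Sigma_P$. Each call removes an action from $B$, so the depth is at most $|V^{public}|\,|\Sigma_P|$. Replies can be enumerated in polynomial space. Hence Corollary 5 still holds. ∎

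### A.2 Proof of Theorem 10

We first express a computation as an intersection of exponentially many small automata, in the manner of Kozen [4]. We then force the memory of $P$ to run one of them.

**The automata.** Fix a one-tape Turing machine for an EXPSPACE-complete language. On a given input it stays within the cells $0,\dots,2^n-1$, where $n$ is polynomial in the input length. A *record* is an $n$-bit address followed by a letter naming a transition of the machine. Let $\Gamma$ consist of the two bits, these letters, and $\#$.

For each address $z$, a deterministic automaton $D_z$ checks the following.

- The word is a nonempty sequence of records followed by $\#$. The first record has address $0$ and starts in the initial control state.
- Each record with address $z$ reads the symbol last written at $z$, or the initial content of that cell if nothing has been written there.
- Each record with address $z$ either is the last record and enters the accepting control state, or is followed by a record with the address and control state that its transition prescribes.

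A word is accepted by all the $D_z$ exactly when it lists an accepting run.

The automaton $D_z$ stores only its position within a record, one tape symbol, one transition, and a constant number of flags for comparing addresses. So it has $O(n)$ states, and its table is computable in polynomial time from the input and $z$. After padding, every $D_z$ has state set $M=\{1,\dots,k\}$, initial state $1$, and the single accepting state $k$, which is entered on the final $\#$.

Take a polynomial-size circuit that maps $z$ to the table of $D_z$, and write it in CNF with one variable per wire. This gives a formula $\phi$ whose variables include $e_{q,\gamma,r}$, for $q,r\in M$ and $\gamma\in\Gamma$. Every satisfying assignment *describes* some $D_z$, meaning that $e_{q,\gamma,r}$ is true exactly when $D_z$ moves from $q$ to $r$ on $\gamma$. Every $D_z$ is described by some satisfying assignment.

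**The game.** The public states are the variables of $\phi$, the letters of $\Gamma$, the elements of $M$, and a symbol "?", all taken to be distinct. Player $P$ plays bits and tags as in Section 4, and $\Sigma_F=\Gamma\cup\{\mathit{stop}\}$. To *ask* is to show "?" for one round, and the *answer* is the tag that $P$ plays. A violated requirement leads to $W_F$. The objective of $P$ is to avoid this sink, which is both a safety and a parity objective. There are three phases.

1. Ask, and require the answer $1$. Player $F$ then chooses letters one at a time until it stops, and each letter is shown for one round. Ask again, and require an answer other than $k$.
2. For each $(q,\gamma)\in M\times\Gamma$ in turn, do the following. Show $q$. Ask twice, and require the answer $q$ both times. Show $\gamma$. Ask, and call the answer $r$. Show $e_{q,\gamma,r}$, and require the bit $1$.
3. Show $1\in M$, and then play $A_\phi^k$.

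The arena can be built in polynomial time. We claim that $F$ has a winning strategy if and only if some word is accepted by all the $D_z$.

($\Leftarrow$) Let $F$ choose such a word $w$, and suppose that a strategy $S$ avoids $W_F$. All $k$ answers occur in phase 2, so each memory state of $S$ gives a different answer. Name each memory state by its answer. The repeated question in phase 2 shows that asking does not change the memory.

By phase 3, Lemma 8 and (1), the bits that $S$ plays at the variables are independent of its memory and satisfy $\phi$. So they describe some $D_z$. By phase 2, $S$ updates its memory on letters exactly as $D_z$ does. Phase 1 then shows that $w$ takes $D_z$ from state $1$ to a state other than $k$, a contradiction.

($\Rightarrow$) For each $z$, choose a satisfying assignment $\alpha$ that describes $D_z$, and define a strategy $S^z$ as follows.

- On a letter, it plays $(0,1)$ and updates its memory as $D_z$ does.
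- On $q\in M$, it plays $(0,1)$ and sets its memory to $q$.
- On "?", it answers with its memory state and keeps that state.
- On a variable, it acts as $S_\alpha$.

Fix a winning strategy of $F$. All the $S^z$ play the same actions until $F$ stops, so $F$ chooses the same word $w$ against all of them. This word is finite, since otherwise $W_F$ is never reached. If some $D_z$ rejected $w$, then $S^z$ would meet every requirement and reach $W_P$. Hence all the $D_z$ accept $w$.

This proves EXPSPACE-hardness. The last assertion of the theorem follows because $\mathrm{PSPACE}\neq\mathrm{EXPSPACE}$, by the space hierarchy theorem [11]. ∎
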